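\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PQ}{\mathcal{P}(Q)}

\title{A Short Proof of the Consistency of the Prohorov Metric-Based Least
Squares Estimator for the Distribution of Random Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Asserian, Luczak and Rosen that the
nonparametric least squares estimator of the distribution of a random parameter
in a discrete-time dynamical system is strongly consistent in the Prohorov
metric. The hypotheses are unchanged, and we also obtain the almost sure uniform
convergence of the normalized cost. Instead of approximating in the space of
probability measures, we cut the time interval into a fixed number of blocks.
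One inequality then bounds the noise term by a quantity in which the unknown
measure does not appear. The only probabilistic input is the classical strong
law of large numbers. The same inequality shows that consistency holds for
errors that are merely integrable.

\medskip
\noindent\textbf{Keywords} Nonparametric estimation $\cdot$ Prohorov metric
$\cdot$ Least squares $\cdot$ Strong consistency $\cdot$ Aggregate data
$\cdot$ Uniform law of large numbers
\end{abstract}

\section{Introduction}
\label{sec:1}

A wearable biosensor can record the ethanol that leaves the body through the
skin, but clinicians are interested in the concentration in the blood or breath.
The relation between the two changes with the wearer, the device and the ambient
conditions. Asserian, Luczak and Rosen \cite{ALR} describe it by the system
\begin{gather}
  x_t=q_1x_{\eta\eta},\quad 0<\eta<1,\qquad x(0,\cdot)=0,\qquad y(t)=x(t,0),
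  \label{eq:pde}\\
  q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),
  \label{eq:bc}
\end{gather}
in which $u$ is the breath alcohol concentration, $y$ is the sensor reading, and
$\bm q=(q_1,q_2)$ is random. They estimate the distribution of $\bm q$ by
fitting the mean output to noisy data, minimizing a sum of squares over all
probability measures on a compact parameter set. Their theory applies to general
discrete-time systems with several subjects, and extends the framework of Banks
and his coauthors \cite{BT,BFRRST}.

The main theorem of \cite{ALR} says that this estimator converges almost surely
to the true distribution as the sampling of a fixed interval $[0,T]$ is refined.
It is stated there in two parts: the normalized cost converges uniformly
(Theorem 2), and the minimizers converge (Theorem 3). Nearly all of the work is
in the first part, whose proof has four stages. Convergence is proved for each
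measure $P$, on an event that depends on $P$. These events are intersected over
a countable dense set of measures, following \cite{BT}. An approximation
argument extends the convergence to every $P$. Finally, an equicontinuity
estimate in $P$ and the Arzel\`a--Ascoli theorem make it uniform.

The first stage needs more than is cited in \cite{ALR}. Kolmogorov's strong law
for a sequence is applied there to summands of the form $f(kT/n)e_k$, which
change with $n$. The step can be justified by Chow's theorem on weighted sums
\cite{Chow}. For the same reason, the classical consistency theorems of Jennrich
\cite{Jennrich} and Wu \cite{Wu}, which concern a fixed sequence of design
points, do not apply as stated. Empirical process methods \cite{vdG} allow
changing designs, at the price of covering numbers and exponential inequalities.

Our approach is to approximate in time. We cut $[0,T]$ into $r$ equal blocks and
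freeze the mean output on each block. The noise term is then controlled by $r$
unweighted sums of errors, and these sums are the same for every $P$. The
resulting inequality, (\ref{eq:key}) below, replaces all four stages and the
theorem on weighted sums.

The device of a fixed coarse grid is not new. Bass and Pyke \cite{BP} used it to
prove a uniform strong law for partial sums indexed by sets. Boysen, Liebscher,
Munk and Wittich \cite{BLMW} control the noise term in piecewise constant
regression through sums over intervals, by means of a maximal inequality. The
passage from uniform convergence to consistency is the standard one, as in
\cite{Jennrich,ALR}. Our contribution is the observation that the hypotheses of
\cite{ALR} make a fixed grid and the ordinary strong law sufficient.

The paper is organized as follows. Section \ref{sec:2} gives the model. Section
\ref{sec:3} treats existence and consistency. The proof of the main theorem
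consists of the proofs of Theorems \ref{thm:unif} and \ref{thm:cons}, and uses
no other result of this paper. Section \ref{sec:4} records the convergence of
the finite-dimensional approximations, and section \ref{sec:5} contains closing
remarks. Theorems are numbered as in \cite{ALR}.

\section{The Mathematical Model}
\label{sec:2}

Let $(Q,d)$ be a metric space of parameters and let $\PQ$ be the set of Borel
probability measures on $Q$. As in \cite{ALR}, subject $i\in\{1,\dots,m\}$ has a
state $x_{k,i}$ in a Hilbert space, a known input $u_{k,i}$, and a real output
$y_{k,i}$. For $\bm q\in Q$ and $k=1,\dots,n_i$ these are related by
\[
  x_{k,i}=g_{k-1}(x_{k-1,i},u_{k-1,i};\bm q),\qquad x_{0,i}=\phi_{0,i},\qquad
  y_{k,i}(\bm q)=h_k(x_{k,i},\phi_{0,i},u_{k,i};\bm q).
\]
The mean output under $P\in\PQ$ and the observations are
\begin{equation}
  \bar y_{k,i}(P)=\int_Q y_{k,i}(\bm q)\,dP(\bm q),\qquad
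  Y_{k,i}=\bar y_{k,i}(P_0)+e_{k,i},
  \label{eq:model}
\end{equation}
where $P_0$ is the true distribution and the $e_{k,i}$ are random errors. For a
data array $\bm z=(z_{k,i})$ and $\bm n=(n_1,\dots,n_m)$, the cost is
\[
  J_{\bm n,m}(\bm z;P)=\sum_{i=1}^m\sum_{k=1}^{n_i}
  \bigl(z_{k,i}-\bar y_{k,i}(P)\bigr)^2 .
\]
A least squares estimator is any minimizer of $J_{\bm n,m}(\bm Y;\cdot)$ over
$\PQ$. When all records have length $n$, we write $J_{n,m}$ for the cost and
$P_{n,m}$ for an estimator.

We equip $\PQ$ with the Prohorov metric
\[
  \rho(P,\tilde P)=\inf\{\epsilon>0 :
  P(E)\le\tilde P(E^\epsilon)+\epsilon\ \text{ and }\
  \tilde P(E)\le P(E^\epsilon)+\epsilon\ \text{ for all Borel }E\},
\]
where $E^\epsilon$ is the open $\epsilon$-neighborhood of $E$. If $Q$ is
compact, then $\rho$ metrizes weak convergence and $(\PQ,\rho)$ is compact
\cite[Sections 5 and 6]{Bill}.

\section{Existence and Consistency of the Least Squares Estimator}
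\label{sec:3}

A continuous cost has a minimizer on the compact space $\PQ$. The first theorem
says that the minimizer can be chosen measurably. For its proof \cite{ALR}
refers to \cite{BT}; we include one based on the classical Tikhonov selection.
It is not needed for consistency, which we prove for every choice of minimizers.

\begin{theorem}
\label{thm:exist}
Let $Q$ be compact, and let $J_{\bm n,m}(\bm z;\cdot)$ be continuous on $\PQ$
for every $\bm z$. Then there is a Borel map $\bm z\mapsto\hat P(\bm z)\in\PQ$
such that $\hat P(\bm z)$ minimizes $J_{\bm n,m}(\bm z;\cdot)$ for every
$\bm z$.
\end{theorem}

\begin{proof}
Write $J=J_{\bm n,m}$. If $\bm z$ is the $(k,i)$ coordinate vector, then
$J(\bm z;P)-J(\bm 0;P)=1-2\bar y_{k,i}(P)$. So each $\bar y_{k,i}$ is
continuous, and it is affine by (\ref{eq:model}). Hence $J$ is jointly
continuous, and convex in $P$. Take $\{\varphi_j\}$ dense in the unit ball of
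$C(Q)$. Then $R(P)=\sum_{j\ge1}2^{-j}(\int\varphi_j\,dP)^2$ is continuous and
strictly convex, with $0\le R\le1$.

Let $\hat P(\bm z)$ be the unique minimizer of $R$ on the nonempty compact
convex set of minimizers of $J(\bm z;\cdot)$. For $\ell\in\mathbb N$, let
$\pi_\ell(\bm z)$ be the unique minimizer of $J(\bm z;\cdot)+R/\ell$ on $\PQ$.
If $\bm z_\nu\to\bm z$, every limit point of $\pi_\ell(\bm z_\nu)$ minimizes
$J(\bm z;\cdot)+R/\ell$, so $\pi_\ell$ is continuous. Comparing
$\pi_\ell(\bm z)$ with $\hat P(\bm z)$ gives
\[
  J(\bm z;\pi_\ell(\bm z))\le J(\bm z;\hat P(\bm z))+1/\ell,\qquad
  R(\pi_\ell(\bm z))\le R(\hat P(\bm z)).
\]
Thus $\hat P(\bm z)$ is the only limit point of $\pi_\ell(\bm z)$ as
$\ell\to\infty$. So $\hat P$ is a pointwise limit of continuous maps, and is
Borel.
\end{proof}

We turn to consistency. The number $m$ of subjects is fixed, and the assumptions
are those of \cite{ALR}.

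\begin{itemize}
\item[\textbf{A0.}] Outputs are extended by zero to the common length
$n=\max_i n_i$, and (\ref{eq:model}) holds for $1\le k\le n$.

\item[\textbf{A1.}] The errors $e_{k,i}$, $k\ge1$, $1\le i\le m$, are i.i.d.\ on
a probability space $(\Omega,\Sigma_\Omega,P_\Omega)$, with mean $0$ and
variance $\sigma^2<\infty$.

\item[\textbf{A2.}] The metric space $(Q,d)$ is compact.

\item[\textbf{A3.}] Let $T>0$ and $t_k^n=kT/n$. For each $i$ there is a
continuous map $P\mapsto\bar y_i(\cdot\,;P)$ from $\PQ$ to $C([0,T])$ such that,
when $n$ samples are taken, $\bar y_{k,i}(P)=\bar y_i(t_k^n;P)$.

\item[\textbf{A4.}] A measure $\mu$ on $[0,T]$ satisfies
$\frac1n\sum_{k=1}^nf(t_k^n)\to\int f\,d\mu$ for every $f\in C([0,T])$.

\item[\textbf{A5.}] The function
\[
  J_0(P)=\sigma^2+\frac1m\sum_{i=1}^m\int_0^T
  \bigl(\bar y_i(t;P_0)-\bar y_i(t;P)\bigr)^2\,d\mu(t)
\]
has $P_0$ as its only minimizer on $\PQ$.
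\end{itemize}

\noindent The sums in \textbf{A4} are Riemann sums, so $d\mu=dt/T$.

\begin{theorem}
\label{thm:unif}
Under assumptions \emph{\textbf{A0--A4}}, there is an event
$A\in\Sigma_\Omega$ of probability one on which
\[
  \Delta_n:=\sup_{P\in\PQ}\Bigl|\frac1{mn}J_{n,m}(\bm Y;P)-J_0(P)\Bigr|
  \longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
Both $\frac1{mn}J_{n,m}$ and $J_0$ are averages over the $m$ subjects, so it
suffices to treat one subject, and we drop the index $i$. Put
$S_n=\sum_{k=1}^ne_k$, with $S_0=0$, and $v_n=\frac1n\sum_{k=1}^ne_k^2$. By the
strong law of large numbers, the event
\[
  A=\{S_n/n\to0\ \text{ and }\ v_n\to\sigma^2\}
\]
has probability one. Fix an outcome in $A$.

Let $f_P(t)=\bar y(t;P_0)-\bar y(t;P)$. By \textbf{A3}, this is a continuous
function of $(t,P)$ on the compact space $[0,T]\times\PQ$. It is therefore
bounded in absolute value by a constant $c$, and uniformly continuous, so that
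\[
  w(\delta):=\sup\{|f_P(s)-f_P(t)| : P\in\PQ,\ |s-t|\le\delta\}
  \longrightarrow0\qquad\text{as }\delta\to0 .
\]
Since $Y_k-\bar y(t_k^n;P)=e_k+f_P(t_k^n)$, the difference to be estimated is
\begin{equation}
  (v_n-\sigma^2)
  +\Bigl(\frac1n\sum_{k=1}^nf_P(t_k^n)^2-\frac1T\int_0^Tf_P(t)^2\,dt\Bigr)
  +\frac2n\sum_{k=1}^nf_P(t_k^n)\,e_k .
  \label{eq:split}
\end{equation}
The first term tends to zero. The second is the error of a Riemann sum, and its
absolute value is at most $2c\,w(T/n)$ for every $P$.

For the third term, fix $r\in\mathbb N$ and put $k_j=\lfloor jn/r\rfloor$ for
$0\le j\le r$. On the block $k_{j-1}<k\le k_j$ we have $|t_k^n-jT/r|\le T/r$.
Replacing $f_P(t_k^n)$ by $f_P(jT/r)$ on each block gives
\begin{equation}
  \Bigl|\frac1n\sum_{k=1}^nf_P(t_k^n)\,e_k\Bigr|
  \le c\sum_{j=1}^r\frac{|S_{k_j}-S_{k_{j-1}}|}{n}
  +w(T/r)\,\frac1n\sum_{k=1}^n|e_k| .
  \label{eq:key}
\end{equation}
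The right side does not involve $P$. For $j\ge1$ we have $k_j\le n$ and
$k_j\to\infty$, so $S_{k_j}/n\to0$. Also
$\frac1n\sum_{k=1}^n|e_k|\le\sqrt{v_n}\to\sigma$ by the Cauchy--Schwarz
inequality. Hence $\limsup_n\Delta_n\le2\sigma\,w(T/r)$. Now let $r\to\infty$.
\end{proof}

\begin{theorem}
\label{thm:cons}
Under assumptions \emph{\textbf{A0--A5}}, let $P_{n,m}$ be any minimizer of
$J_{n,m}(\bm Y;\cdot)$ over $\PQ$. Then $\rho(P_{n,m},P_0)\to0$ with
probability one as $n\to\infty$.
\end{theorem}

\begin{proof}
By the definitions of $\Delta_n$ and $P_{n,m}$,
\[
  J_0(P_{n,m})\le\frac{J_{n,m}(\bm Y;P_{n,m})}{mn}+\Delta_n
  \le\frac{J_{n,m}(\bm Y;P_0)}{mn}+\Delta_n\le J_0(P_0)+2\Delta_n .
\]
On $A$ we have $\Delta_n\to0$, and $J_0$ is continuous by \textbf{A3}. So every
limit point $P$ of the sequence $P_{n,m}$ satisfies $J_0(P)\le J_0(P_0)$, and
equals $P_0$ by \textbf{A5}. Since $\PQ$ is compact, $P_{n,m}\to P_0$.
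\end{proof}

This completes the proof of the main theorem. In \textbf{A1}, as in \cite{ALR},
the errors have finite variance and do not depend on $n$. Inequality
(\ref{eq:key}) shows that either requirement can be dropped from Theorem
\ref{thm:cons}.

\begin{corollary}
Theorem \ref{thm:cons} remains true, with the constant $\sigma^2$ omitted from
$J_0$, if \emph{\textbf{A1}} is replaced by either of the following.
\begin{itemize}
\item[(a)] The errors $e_{k,i}$ are i.i.d.\ and integrable, with mean zero.
\item[(b)] The errors may depend on $n$, and for each $n$ they are i.i.d.\ with
one fixed law of mean zero and finite variance.
\end{itemize}
\end{corollary}

\begin{proof}
Subtracting $\sum_{i,k}e_{k,i}^2$ from the cost does not change its minimizers.
With $\sigma^2$ omitted from $J_0$, this removes the first term of
(\ref{eq:split}). By (\ref{eq:key}), the two proofs above then apply provided
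that, almost surely, for each subject and all integers $1\le j\le r$,
\[
  S_{k_j}/n\to0\qquad\text{and}\qquad
  \limsup_{n}\frac1n\sum_{k=1}^n|e_k|<\infty .
\]
In case (a) this follows from the strong law. In case (b) we use the theorem of
Hsu and Robbins \cite{HR}: if $X_1,X_2,\dots$ are i.i.d.\ with mean zero and
finite variance, then
$\sum_\ell\Pr(|X_1+\dots+X_\ell|>\epsilon\ell)<\infty$ for every $\epsilon>0$.
As $n$ varies, $k_j\le n$ takes each value at most $r$ times, so
$\sum_nP_\Omega(|S_{k_j}|>\epsilon n)<\infty$. The Borel--Cantelli lemma gives
the first condition. The same argument applied to $|e_k|-E|e_k|$ gives the
second.
\end{proof}

\section{Approximation and Convergence}
\label{sec:4}

For completeness we record the remaining theorem of \cite{ALR}. It is
independent of section \ref{sec:3}, and the proof is a condensed form of theirs.

Fix $n$, $m$ and the data $\bm z$, and write $J=J_{n,m}(\bm z;\cdot)$. Let $J^N$
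be the same cost with $\bar y_{k,i}$ replaced by a numerical approximation
$\bar y^N_{k,i}$. Let $\{\bm q_j\}$ be a dense sequence in $Q$, and let
$\mathcal P_M(Q)$ be the set of probability measures supported in
$\{\bm q_1,\dots,\bm q_M\}$. We allow real weights, as the computations in
\cite{ALR} do. With the rational weights of the definition given there, a
minimizer need not exist: take $Q=\{0,1\}$, the single output $P(\{1\})$, and
the datum $1/\sqrt2$. We use two of the three assumptions of \cite{ALR}.

\begin{itemize}
\item[\textbf{B1.}] Each $J^N$ is continuous on $\PQ$.
\item[\textbf{B2.}] If $P_M\to P$ in $\PQ$, then
$\bar y^N_{k,i}(P_M)\to\bar y_{k,i}(P)$ as $N,M\to\infty$, for all $k$ and $i$.
\end{itemize}

\begin{theorem}
Let $Q$ be compact and assume \emph{\textbf{B1}} and \emph{\textbf{B2}}. Then
$J^N$ has a minimizer $\hat P^N_M$ on $\mathcal P_M(Q)$. If
$M_\ell,N_\ell\to\infty$, then $\hat P^{N_\ell}_{M_\ell}$ has a convergent
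subsequence, and the limit of any such subsequence minimizes $J$ on $\PQ$.
\end{theorem}

\begin{proof}
The minimizers and the subsequence exist by \textbf{B1} and the compactness of
$\mathcal P_M(Q)$ and $\PQ$. Let $P^*$ be a subsequential limit and let
$P\in\PQ$. Let $P_M$ be the image of $P$ under the map that sends each point to
the first nearest node among $\bm q_1,\dots,\bm q_M$. These maps converge
pointwise to the identity, so $P_M\to P$. Applying \textbf{B2} to both sides of
$J^{N_\ell}(\hat P^{N_\ell}_{M_\ell})\le J^{N_\ell}(P_{M_\ell})$ along the
subsequence gives $J(P^*)\le J(P)$.
\end{proof}

\section{Discussion and Concluding Remarks}
\label{sec:5}

The event $A$ is defined by two limits for each subject. It depends only on the
errors, so one event serves all models and all true distributions. The topology
of $\PQ$ enters the proof of Theorem \ref{thm:unif} only through the bound $c$
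and the modulus $w$. That theorem therefore holds for any family of mean outputs
that is uniformly bounded and equicontinuous in time, however it is indexed.

Assumption \textbf{A5} is used only to identify the limit, and it is a real
restriction. In (\ref{eq:pde})--(\ref{eq:bc}) the output is linear in $q_2$. Two
product measures with the same law of $q_1$ and the same mean of $q_2$ therefore
have the same mean output. When \textbf{A5} fails, the proof of Theorem
\ref{thm:cons} still shows that, almost surely, every limit point of $P_{n,m}$
has the same mean outputs as $P_0$ on $[0,T]$.

\end{document}
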